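# A Kraft Inequality for the Identifiability of Discrete Latent Causal Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which latent-to-observed graphs make a discrete latent causal model identifiable at every nondegenerate parameter value. Known sufficient conditions require pure children or triangular blocks, whereas known necessary conditions examine at most two latent variables at a time. We show that one graph quantity, a minimum of Kraft sums, answers the question up to polynomial factors. This holds for all latent cardinalities and arbitrary responses, including binary ones. For any graph with $K$ latent and $J$ observed variables that satisfies the necessary subset condition, a Kraft number above $8K$ is sufficient, and a Kraft number of at least $1/(J+1)$ is necessary. Consequently, triangular structure is unavoidable: an identifiable graph on binary latent variables contains a block triangular submatrix with blocks of size at most $2\log_2(J+1)$. For a class of connected designs with coprime cardinalities, we find the asymptotically exact threshold, which is a Kraft sum of 2.

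## 1 Introduction

In an educational test or a diagnostic questionnaire, each response depends on several unobserved discrete causes. The causal relations among these causes can be studied only if the responses determine their joint distribution. An investigator usually controls which causes each item measures, but not the response probabilities. It is therefore important to know which measurement graphs guarantee identifiability whatever those probabilities are.

Lee and Gu (2025) studied this question for binary latent variables, with no parametric or rank assumption on the responses. They proved identifiability when the graph contains two triangular blocks, its remaining rows cover all latent variables, and its columns are not nested. They also proved that non-nested columns and three children per latent variable are necessary. They left open the gap between these conditions, and pointed out the difficulty of handling categorical latent variables with binary responses.

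The gap is large. Place $K$ binary latent variables on a circle, and let each item measure $d$ consecutive ones, where $2\le d<K$. Three items per window satisfy both necessary conditions, yet no number of items produces a triangular block. Our results show that for $d\gg\log K$ dividing $K$, the total number of items needed lies between $2^d-1$ and $(2+o(1))2^d$.

The quantity behind this answer is
$$\kappa(\Gamma)=\min_{A\neq\emptyset}\ \sum_{\text{children } j \text{ of } A}\frac{1}{\text{number of configurations of the parents of } j \text{ in } A},$$
where $A$ ranges over sets of latent variables. For binary variables the sum has the form $\sum_j2^{-\ell_j}$, as in Kraft's (1949) inequality for prefix codes.

**Organization and main contributions.** Section 2 describes the model, and Section 3 contains the following results.

(a) *Sufficient conditions.* We assign to each group of observed variables the probability of winning a random peeling game. The model is identifiable when these probabilities sum to more than 2 (Theorem 1). The double triangular condition is a special case, and so is $\kappa>8K$ (Theorem 2).

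(b) *Necessary conditions.* Identifiability forces a lower bound on the Kraft sum of every set of latent variables (Theorem 3). The three-children condition is the case of one binary variable.

(c) *Matching bounds.* For every graph, we determine up to a factor $O(JK)$ how often its items must be replicated (Theorem 4). This shows that an approximately triangular structure is necessary (Corollary 1). For a class of connected designs the bounds agree asymptotically (Theorem 5).

We do not obtain an exact criterion for all graphs. Proposition 1 shows that no threshold on $\kappa$ can be one, since the order $K$ in the sufficient condition is optimal. Section 4 lists open questions, and the remaining proofs are in the Appendix.

### 1.1 Other related works

**Discrete latent causal models.** Kivva et al. (2021) recover the model from a mixture oracle. Chen et al. (2024) use three pure children and full-rank tables. Zhang, Wang and Gu (2026) replace the triangular blocks by blocks with unit diagonal, at the price of excluding a null set of parameters. Examples 2 and 4 show that including this null set can raise the required number of items exponentially. Lin and Xu (2026) characterize graph identifiability in Boolean factor models, where the response function has a prescribed form.

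**Mixtures of product distributions.** For a single latent variable with $L$ values, $2L-1$ separating measurements are necessary and sufficient (Teicher, 1963; Tahmasebi et al., 2018). Generically, $2\lceil\log_2L\rceil+1$ suffice (Allman et al., 2009). Gordon and Schulman (2022) give a combinatorial condition for full rank of the conditional probability table, which needs at least $L-1$ measurements. We use the extension of Kruskal's (1977) theorem by Lovitz and Petrov (2023).

**Erasure codes.** Deterministic peeling is the erasure decoder of Luby et al. (2001). We also borrow Gilbert's (1952) greedy code construction and the expanders of Sipser and Spielman (1996).

## 2 Background

### 2.1 Model setup and assumptions

The latent vector $H=(H_1,\dots,H_K)$ takes values in $\Omega=\prod_k\mathbb Z_{q_k}$, where each $q_k\ge2$. Put $L=|\Omega|$ and $p_h=\mathbb P(H=h)$. The observed variables $X_1,\dots,X_J$ take values in arbitrary measurable spaces, and $\mathbb P_{j,h}$ is the law of $X_j$ given $H=h$.

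The latent-to-observed graph is a $J\times K$ binary matrix $\Gamma$. Its $j$th row has support $\mathrm{pa}(j)$, and its $k$th column has support $\mathrm{ch}(k)$.

**Assumption 1 (Measurement model).** $\mathbb P(X)=\sum_{h\in\Omega}p_h\bigotimes_{j}\mathbb P_{j,h}$.

**Assumption 2 (Nondegeneracy).**

(a) $p_h>0$ for all $h$.

(b) $\mathbb P_{j,h}=\mathbb P_{j,g}$ if and only if $h$ and $g$ agree on $\mathrm{pa}(j)$.

(c) Every latent variable has an observed child.

We call such a model a *discrete latent causal model* (DLCM). The binary latent causal models of Lee and Gu are the DLCMs with all $q_k=2$ that are also faithful to a DAG on $(H,X)$. The latent DAG $\Lambda$ enters only through $p$. Under faithfulness, identifying $p$ identifies $\Lambda$ up to Markov equivalence.

### 2.2 Objective: Identifiability

**Definition 1 (Identifiability).** A DLCM is *identifiable* if every DLCM with the same law of $X$, at most $K$ latent variables and at most $L$ latent configurations is obtained from it by permuting the latent variables and relabeling their values. For given cardinalities, *$\Gamma$ is identifiable* if every DLCM with graph $\Gamma$ is identifiable.

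The alternative model may have any graph. We do not impose faithfulness, so our positive results also hold under Lee and Gu's definition. Our counterexamples can be taken faithful (Lemma 2), except possibly those behind Theorem 3(c).

The *subset condition* says that $\mathrm{ch}(k)\not\subseteq\mathrm{ch}(l)$ for all $k\ne l$. It is necessary (Lee and Gu, 2025, Theorem 4), because otherwise the values of $H_k$ can be relabeled in a way that depends on $H_l$.

To measure how far a graph is from being identifiable, let $\Gamma^{(m)}$ contain $m$ copies of each row of $\Gamma$. The copies have their own conditional distributions. The *replication number* $m^*(\Gamma)$ is the least $m$ for which $\Gamma^{(m)}$ is identifiable.

### 2.3 Notations

Write $[K]=\{1,\dots,K\}$. For $A\subseteq[K]$, let
$$\Omega_A=\prod_{k\in A}\mathbb Z_{q_k},\qquad R(A)=|\Omega_A|,\qquad \mathrm{ch}(A)=\bigcup_{k\in A}\mathrm{ch}(k).$$
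The *trace* of row $j$ on $A$ is $A_j=\mathrm{pa}(j)\cap A$. The *Kraft sum* of $A$ and the *Kraft number* of $\Gamma$ are
$$\kappa(A)=\sum_{j\in\mathrm{ch}(A)}\frac1{R(A_j)},\qquad \kappa(\Gamma)=\min_{A\ne\emptyset}\kappa(A).$$
For $G\subseteq[J]$ and $S\subseteq\Omega$, let $\mathrm{rk}_G(S)$ be the dimension of the span of the measures $\bigotimes_{j\in G}\mathbb P_{j,h}$, $h\in S$.

## 3 Main Identifiability Results

### 3.1 Sufficient Condition

A triangular block uncovers binary latent variables one at a time. We also allow a row to uncover several variables at once, but only with a certain probability.

**Definition 2 (Random peeling).** Start with a set $G$ of rows and a set $A$ of hidden variables. A move selects $m\ge1$ unused rows of $G$ that have the same nonempty trace $B$ on the current hidden set, and uses them up. With probability
$$\min\Big\{1,\frac{m}{R(B)-1}\Big\},$$
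the variables in $B$ are removed from the hidden set. Otherwise the hidden set is unchanged.

Let $\phi(G,A)$ be the largest probability of emptying the hidden set, over all adaptive strategies. Put $\phi(G)=\phi(G,[K])$. The *peeling number* is
$$\nu(\Gamma)=\max\sum_i\phi(G_i),$$
where the maximum is over all partitions $G_1,G_2,\dots$ of the rows.

**Theorem 1 (Peeling condition).** If $\Gamma$ satisfies the subset condition and $\nu(\Gamma)>2$, then $\Gamma$ is identifiable.

The key step shows that, in terms of rank, every nondegenerate measurement is at least as informative as the erasure channel in Definition 2.

**Lemma 1.** If the elements of a nonempty set $S\subseteq\Omega$ agree outside $A$, then
$$\mathrm{rk}_G(S)-1\ \ge\ \phi(G,A)\,(|S|-1).$$

We prove Lemma 1 in Appendix B.

*Proof of Theorem 1.*

*Step 1: Identify the mixture.* Lovitz and Petrov (2023, Theorem 2) prove the following. Take $n\ge2$ nonzero product tensors with at least three factors. For $S\subseteq[n]$, let $d_i(S)$ be the dimension of the span of the $i$th factors indexed by $S$. Suppose that
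$$\sum_i(d_i(S)-1)\ge2|S|-1\qquad\text{whenever }|S|\ge2.$$
Then their sum has no other expression as a sum of at most $n$ product tensors.

Apply this to Assumption 1, with one factor for each group of an optimal partition. There are at least three groups, since $\phi\le1$. Only finitely many measures occur in the true and alternative models, so the vector spaces involved are finite-dimensional. For $|S|\ge2$, Lemma 1 gives
$$\sum_i\big(\mathrm{rk}_{G_i}(S)-1\big)\ge\nu(\Gamma)(|S|-1)>2|S|-2.$$
The left side is an integer, so the hypothesis holds. Hence there is a bijection $\sigma:\Omega\to\tilde\Omega$ onto the alternative configurations with $\tilde p_{\sigma(h)}=p_h$ and $\tilde{\mathbb P}_{j,\sigma(h)}=\mathbb P_{j,h}$.

*Step 2: Identify the coordinates.* This step follows Zhang, Wang and Gu (2026). For $h\neq g$, consider
$$D(h,g)=\{j:\mathbb P_{j,h}\ne\mathbb P_{j,g}\}=\bigcup_{k:\,h_k\ne g_k}\mathrm{ch}(k).$$
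These sets are preserved by $\sigma$. By the subset condition, the minimal ones are the $K$ distinct sets $\mathrm{ch}(k)$. Each minimal set is also the support of a column of $\tilde\Gamma$. Since $\tilde K\le K$, we get $\tilde\Gamma=\Gamma$ after permuting columns.

In both models, two configurations differ only in coordinate $k$ exactly when their set $D$ equals $\mathrm{ch}(k)$. They agree in coordinate $k$ exactly when they are joined by single changes in other coordinates. Therefore $\sigma(h)_k$ is a one-to-one function of $h_k$. ∎

**Example 1.** Assume the subset condition in each case.

(a) For binary latent variables, a triangular block has $\phi=1$, and a block without a zero column has $\phi>0$. This recovers the double triangular condition.

(b) For categorical latent variables, replace the row that uncovers $H_k$ in a triangular block by $q_k-1$ such rows. Again $\phi=1$. Thus $2\sum_k(q_k-1)+1$ binary responses can suffice, with no rank assumption.

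(c) For $K=1$, a single child has $\phi=1/(L-1)$. This recovers the sharp bound $J\ge2L-1$.

(d) View rows with two binary parents as edges of a graph on $[K]$. One successful move on a spanning path or cycle lets us uncover everything. A Hamilton cycle therefore has $\phi\ge\frac13+\frac23\cdot\frac13=\frac59$, and four edge-disjoint Hamilton cycles are identifiable. This design has no pure child and no repeated row.

The next result replaces the search over partitions by inequalities on Kraft sums.

**Theorem 2 (Sufficient Kraft inequalities).** Each of the following implies $\nu(\Gamma)>2$.

(a) $\sum_{s=1}^K1/\kappa_s<1/8$, where $\kappa_s=\min_{|A|=s}\kappa(A)$. In particular, $\kappa(\Gamma)>8K$ suffices.

(b) For some $\varepsilon\in(0,1]$, we have $\kappa([K])\ge2+\varepsilon$, and $\kappa(A)\ge1600K/\varepsilon^3$ for every nonempty $A$ that is disjoint from some nonempty parent set.

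*Proof sketch.* Play the rows at independent uniform times. While the hidden set is $A$, successful moves occur at rate at least $\kappa(A)$. Cutting time into equal intervals then gives a good partition. See Appendix A.1.

### 3.2 Necessary Condition

For $A\ne\emptyset$, let $\mathcal B(A)$ be the set of distinct nonempty traces on $A$, and let $m_B$ be the number of rows with trace $B$. Thus $\kappa(A)=\sum_{B\in\mathcal B(A)}m_B/R(B)$.

**Theorem 3 (Necessary Kraft inequalities).** Let $\Gamma$ be identifiable and $A\ne\emptyset$.

(a) For all cardinalities,
$$\big(|\mathrm{ch}(A)|+1\big)\sum_{B\in\mathcal B(A)}\frac1{R(B)}\ge1.$$
In particular, $\kappa(\Gamma)\ge1/(J+1)$.

(b) For every $\varepsilon>0$, we have $\kappa(A)\ge1-\varepsilon$ if all $q_k$ exceed a bound that depends only on $K$ and $\varepsilon$.

(c) If any two variables in $A$ with a common child have coprime cardinalities, then
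$$\sum_{B\in\mathcal B(A)}\frac{2\lceil m_B/2\rceil}{R(B)}\ge2.$$

For $A=\{k\}$, the hypothesis of (c) is vacuous. The conclusion is that $H_k$ needs $2q_k-1$ children, which is three in the binary case.

Parts (a) and (b) rest on two lemmas. Call $\Gamma$ *dependent* if there are binary responses, with success probabilities in $(0,1)$ satisfying Assumption 2(b), for which $\mathrm{rk}_{[J]}(\Omega)<L$.

**Lemma 2.** A dependent graph is not identifiable. The two indistinguishable models can be chosen faithful, with the same graphs and response probabilities, and with latent distributions at total variation distance arbitrarily close to 1.

**Lemma 3.** Let $c_0,\dots,c_{N-1}\in\Omega$ be distinct. Suppose that for each $j$ there is a divisor $n_j$ of $N$ such that $c_s$ and $c_t$ agree on $\mathrm{pa}(j)$ exactly when $s\equiv t \pmod{n_j}$. If
$$\sum_{j:\,n_j>1}\frac N{n_j}\le N-2,$$
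then $\Gamma$ is dependent.

*Proof of Theorem 3(a).* Suppose that the inequality fails, and put $N=|\mathrm{ch}(A)|+2$. We greedily choose words in $\Omega_A$ that differ pairwise on every $B\in\mathcal B(A)$. Each chosen word excludes at most a fraction $\sum_B1/R(B)$ of $\Omega_A$. Hence $N-1$ words cannot exclude everything, and we obtain $N$ words.

Extend them by zeros outside $A$. Lemma 3 applies with $n_j=N$ for $j\in\mathrm{ch}(A)$ and $n_j=1$ otherwise. By Lemma 2, $\Gamma$ is not identifiable. ∎

Parts (b) and (c) are proved in Appendix A.2.

### 3.3 Matching the Two Conditions

**Definition 3 (Triangular width).** Let
$$W(\Gamma)=\max_{A\neq\emptyset}\ \min_{j\in\mathrm{ch}(A)}R(A_j).$$
If all cardinalities equal $q$, then $W=q^w$ for an integer $w$, which we call the *triangular width*.

To interpret $W$, define a *block triangular form* to be a list of rows $j_1,\dots,j_t$ and a partition $B_1,\dots,B_t$ of $[K]$ with
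$$B_i\subseteq\mathrm{pa}(j_i)\subseteq B_1\cup\dots\cup B_i.$$
Then $W$ is the least possible value of $\max_iR(B_i)$. Indeed, repeatedly choosing a row whose nonempty trace on the remaining variables has the fewest configurations gives $R(B_i)\le W$. Conversely, if $A$ attains $W$ and $B_i$ is the first block meeting $A$, then $\emptyset\ne A_{j_i}\subseteq B_i$, so $R(B_i)\ge W$.

Thus $W$ is computable in polynomial time, and $w=1$ exactly when $\Gamma$ contains a triangular block.

**Theorem 4 (Identifiability threshold).** For every $\Gamma$ satisfying the subset condition, and all cardinalities,
$$\frac1{2J\,\kappa(\Gamma)}\le m^*(\Gamma)\le\frac{8K}{\kappa(\Gamma)}+1
\qquad\text{and}\qquad
\frac{W}{2J^2}\le m^*(\Gamma)\le2W-1.$$

*Proof.* Replication does not change $\mathcal B(A)$. If $\Gamma^{(m)}$ is identifiable, Theorem 3(a) therefore gives $(mJ+1)\kappa(\Gamma)\ge1$. Both lower bounds follow, since $\kappa(\Gamma)\le J/W$.

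The first upper bound follows from $\kappa(\Gamma^{(m)})=m\kappa(\Gamma)$ and Theorems 1 and 2(a). For the second, split $2W-1$ copies of $\Gamma$ into groups of $W-1$, $W-1$ and one. An optimal block triangular form shows that the first two groups have $\phi=1$. The third has $\phi>0$. ∎

**Corollary 1 (Triangular structure is necessary).** Assume the subset condition.

(a) An identifiable graph on binary latent variables has $w\le2\log_2(J+1)$.

(b) Graphs on binary latent variables with polynomially many rows become identifiable after polynomially many replications if and only if $w=O(\log K)$.

(c) For fixed $\Gamma$ and common cardinality $q\to\infty$, we have $m^*(\Gamma)=\Theta(q^w)$. In particular, $O(q)$ replications suffice if and only if $\Gamma$ contains a triangular block.

*Proof.* Part (a) follows from $1/(J+1)\le\kappa(\Gamma)\le J/2^w$. The other parts follow from Theorem 4. ∎

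For many connected designs we can also find the constant. Call $\Gamma$ *one-seed triangular* if every nonempty $A$ that is disjoint from some nonempty parent set has a child with exactly one parent in $A$. In such a graph, once any nonempty parent set is uncovered, the remaining variables can be uncovered one at a time.

**Theorem 5 (Sharp threshold).** Consider a sequence of one-seed triangular graphs satisfying the subset condition, with $K(\max_kq_k)\,\kappa([K])\to0$. Then
$$m^*(\Gamma)\le\frac{2+o(1)}{\kappa([K])}.$$
If latent variables with a common child have coprime cardinalities, then
$$m^*(\Gamma)=\frac{2+o(1)}{\kappa([K])}.$$

*Proof.* Fix $\varepsilon\in(0,1]$ and take $m=\lceil(2+\varepsilon)/\kappa([K])\rceil$. In $\Gamma^{(m)}$, every set $A$ in Theorem 2(b) has Kraft sum at least $m/\max_kq_k$. This eventually exceeds $1600K/\varepsilon^3$, which proves the upper bound. In the coprime case, Theorem 3(c) with $A=[K]$ gives $(m^*+1)\kappa([K])\ge2$. ∎

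**Example 2 (Sliding windows).** Let the rows be the $K$ cyclic windows of length $d$ on binary latent variables, where $d$ is a proper divisor of $K$ and $2^d/K^2\to\infty$. Sliding a window until it first meets $A$ shows that this graph is one-seed triangular. Also, every window separates the $2^d$ words of period $d$. Theorem 5 and Lemmas 2 and 3 give
$$2^d-1\ \le\ K\,m^*(\Gamma)\ \le\ (2+o(1))\,2^d.$$
Here $w=d$, so Corollary 1(a) is sharp up to a factor $2+o(1)$. In contrast, three copies already satisfy the graphical conditions of Zhang, Wang and Gu (2026) for generic identifiability.

**Example 3 (Pairwise designs).** Let the rows be the edges of a fixed connected simple graph with minimum degree at least two. Let the $q_k$ be distinct primes asymptotic to $q$. By Theorem 5, the total number of items needed is $(2+o(1))q^2$, whatever the graph and whatever $K$ is. Identifying all $K$ variables thus costs asymptotically the same as identifying a single variable with $q^2$ values.

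**Example 4 (Dense random graphs).** Let the latent variables be binary, and let $\Gamma$ have independent fair entries with $J\ge3K$. Then
$$\mathbb E\,\kappa(A)=J\big((3/4)^{|A|}-2^{-|A|}\big).$$
If $J=o((4/3)^{K/2})$, Markov's inequality and Theorem 3(a) show that $\Gamma$ is not identifiable with probability tending to one.

If $J\ge60K(4/3)^K$, every Kraft sum has mean at least $20K$. The Chernoff bound and a union bound then give $\kappa(\Gamma)>8K$ with probability tending to one. The subset condition also holds with probability tending to one, so $\Gamma$ is identifiable.

Finally, the factor $K$ in Theorem 2(a) cannot be removed.

**Proposition 1.** There is a constant $c>0$ such that, for all large $K$, some graph with the subset condition and $\kappa(\Gamma)\ge cK$ is not identifiable. Its cardinalities can be taken to be arbitrarily large distinct primes.

## 4 Discussion

Several questions remain open. First, for binary latent variables we do not know whether the factor $J$ in Theorem 3(a) is needed. Example 4 is a concrete test, since it leaves the exponential base between $\sqrt{4/3}$ and $4/3$. Second, an exact criterion would have to account both for the single rotation behind Theorem 3(c) and for the higher-dimensional obstruction in Proposition 1. We do not know the computational complexity of deciding identifiability. Finally, a version of Lemma 1 for singular values could turn the peeling condition into finite-sample guarantees.

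## Appendix

Appendix A proves the remaining main results, and Appendix B proves the lemmas.

## A Proof of main results

### A.1 Proof of Theorem 2

*Step 1: A random partition.* Give each row independent uniform variables $T_j,U_j\in[0,1]$. Put $\rho_j(A)=1/(R(A_j)-1)$ for $j\in\mathrm{ch}(A)$, and $\rho_j(A)=0$ otherwise.

Start with hidden set $[K]$ at time 0. At time $T_j$, if the hidden set is $A$ and $j\in\mathrm{ch}(A)$, play row $j$ alone. The move succeeds when $U_j\le\rho_j(A)$. Let $\tau$ be the time at which the hidden set becomes empty, with $\tau=1$ if this never happens.

For an integer $g\ge2$, group the rows according to which of $g$ equal subintervals contains $T_j$. The groups are identically distributed. Given all the $T_j$, the process up to time $1/g$ is a legal strategy for the first group. Hence
$$\nu(\Gamma)\ge g\,\Pr(\tau\le1/g).\tag{1}$$

*Step 2: Waiting times.* Write $\tau=\tau_0+\dots+\tau_{K-1}$, where $\tau_i$ is the time spent with a nonempty hidden set after exactly $i$ successes.

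Condition on the rows and times of the first $i$ successes. Suppose that the last occurs at time $t$ (with $t=0$ if $i=0$) and leaves $A\ne\emptyset$. This history determines the hidden set $A(s)$ for $s<t$. For every other row $j$, it says exactly that $(T_j,U_j)$ avoids the region
$$\{(s,u):s<t,\ u\le\rho_j(A(s))\}.$$
These pairs therefore remain independent, and each has density at least 1 on $(t,1]\times[0,1]$. The rows that have already succeeded have no parent in $A$. Thus, for $0\le x\le1-t$,
$$\Pr(\tau_i>x\mid\text{history})\le\prod_j\big(1-x\rho_j(A)\big)\le e^{-x\kappa(A)}.\tag{2}$$
For larger $x$ the probability is zero. It follows that $\mathbb E(\tau_i\mid\text{history})\le1/\kappa(A)$.

*Step 3: Part (a).* The hidden sets visited have distinct sizes, so $\mathbb E\tau\le\sum_s1/\kappa_s<1/8$. Markov's inequality gives $\Pr(\tau\le1/4)>1/2$. Now apply (1) with $g=4$.

*Step 4: Part (b).* Put $\eta=\varepsilon/10$, $g=\lceil15/\varepsilon\rceil\le16/\varepsilon$ and $x=(1-\eta)/g$. By (2) and $1-e^{-y}\ge y(1-y/2)$,
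$$\Pr(\tau_0\le x)\ge(2+\varepsilon)\,x\Big(1-\frac3{2g}\Big)\ge(2+\varepsilon)\,x\,(1-\eta).$$
After the first success, every hidden set is disjoint from a nonempty parent set. Given that success, $\tau-\tau_0$ therefore has mean at most $\varepsilon^3/1600$. It exceeds $\eta/g$ with conditional probability at most $g\varepsilon^3/(1600\eta)\le\eta$. By (1),
$$\nu(\Gamma)\ge(2+\varepsilon)(1-\eta)^3\ge(2+\varepsilon)(1-0.3\varepsilon)>2.\qquad∎$$

### A.2 Proof of Theorem 3(b) and (c)

*Part (b).* Fix a small $\eta>0$. When all $q_k$ are large, the prime number theorem gives distinct primes $\ell_k\in[(1-\eta)q_k,q_k]$. Put $N=\prod_{k\in A}\ell_k$. Let $c_t$ have coordinates $t\bmod\ell_k$ for $k\in A$, and zero elsewhere.

These configurations have the agreement pattern of Lemma 3, with $n_j=\prod_{k\in A_j}\ell_k$. Identifiability therefore forces $\sum_{j\in\mathrm{ch}(A)}N/n_j\ge N-1$. Hence
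$$\kappa(A)\ge(1-\eta)^K(1-1/N),$$
which proves the claim.

*Part (c).* Put $e_B=2\lceil m_B/2\rceil$, and suppose that $\sum_Be_B/R(B)<2$. We construct a curve of models with the same observed law.

*Step 1: An invariant sum.* For $a\in\Omega_A$ and $B\in\mathcal B(A)$, the Chinese remainder theorem gives a unique $s_B(a)\in\{0,\dots,R(B)-1\}$ that is congruent to $a_k$ modulo $q_k$ for every $k\in B$. For $t\in[1/8,3/8]$, put
$$\alpha_B(a,t)=\frac{\pi\,(s_B(a)+t)}{R(B)},\qquad \omega_t(a)=\prod_B\cos^{e_B}\alpha_B(a,t).$$
Each angle lies in $(0,\pi)\setminus\{\pi/2\}$, and each $e_B$ is even. So $\omega_t(a)>0$, and $\tan\alpha_B$ is a one-to-one function of $a_B$.

We claim that for all integers $0\le d_B\le e_B$, the sum
$$Z_d=\sum_{a\in\Omega_A}\omega_t(a)\prod_B\tan^{d_B}\alpha_B(a,t)$$
does not depend on $t$. Its summand is $\prod_B\cos^{e_B-d_B}\alpha_B\,\sin^{d_B}\alpha_B$. This is a fixed linear combination of the functions
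$$\exp\Big(2\pi\mathrm i\sum_B\frac{f_B\,(s_B(a)+t)}{R(B)}\Big),\qquad f_B\in\mathbb Z,\quad|f_B|\le e_B/2.$$
Let $\lambda=\sum_Bf_B/R(B)$, so that $|\lambda|<1$. Adding $(1,\dots,1)$ to $a$ multiplies the displayed function by $e^{2\pi\mathrm i\lambda}$. Its sum over $a$ therefore vanishes unless $\lambda=0$. When $\lambda=0$, the function does not depend on $t$. This proves the claim.

*Step 2: The models.* Let $H_A$ have law proportional to $\omega_t$. Let the other latent variables be uniform and independent of $H_A$. Take binary responses with success probabilities
$$\theta_j(h)=b_j(h_{\mathrm{pa}(j)\setminus A})+\eta\tan\alpha_{A_j}(h_A,t),$$
omitting the second term when $A_j=\emptyset$. Here each $b_j$ is a fixed injection into $(0,1)$.

For small $\eta>0$ and all $t\in[1/8,3/8]$, these numbers lie in $(0,1)$ and satisfy Assumption 2(b). Every moment $\mathbb E\prod_{j\in G}X_j$ is a fixed linear combination of the ratios $Z_d/Z_0$ with $d_B\le m_B$. Thus the law of $X$ does not depend on $t$.

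Different values of $t$ give different response probabilities, while a model has only finitely many relabelings. Hence $\Gamma$ is not identifiable. ∎

### A.3 Proof of Proposition 1

*Step 1: The graph.* We use the standard expansion property of random sparse bipartite graphs (Sipser and Spielman, 1996). There are an integer $\Delta$ and a constant $\gamma\in(0,1)$ such that, for all large $K$, some family of at most $K/2$ sets $C_e\subseteq[K]$ has these properties:

- Each $k$ belongs to at most $\Delta$ of the sets.
- Each nonempty $A$ with $|A|\le\gamma K$ meets some $C_e$ in exactly one element.

Put $b=(2\Delta+3)^2$. Let $q$ be a large multiple of $b$, and let $m=q/b$. Choose distinct primes $q_k\in[q,q+m/K]$.

Give each latent variable $m$ pure children, and add $Kq$ rows with parent set $C_e$ for each $e$. The subset condition holds. If $|A|\le\gamma K$, the rows for some $C_e$ give $\kappa(A)\ge K/2$. Otherwise the pure children give $\kappa(A)\ge\gamma K/(2b)$. So we may take $c=\gamma/(2b)$.

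*Step 2: Counting characters.* Define
$$z_j(h)=\prod_{k\in\mathrm{pa}(j)}e^{2\pi\mathrm i h_k/q_k}.$$
This is a one-to-one function of $h_{\mathrm{pa}(j)}$. Consider the matrix whose column $h$ is $\bigotimes_j(1,z_j(h))$. Each of its rows is a character of $\Omega$, with frequencies
$$a_k\equiv u_k+\sum_{e:\,k\in C_e}s_e\pmod{q_k},\qquad0\le u_k\le m,\quad0\le s_e\le Kq.$$

Write $s_e=x_eq+y_em+v_e$, where $0\le x_e\le K$, $0\le y_e<b$ and $0\le v_e<m$. Modulo $q_k$, the term $x_eq$ equals $-x_e(q_k-q)\in[-m,0]$. Once the $y_e$ are fixed, each $a_k$ therefore has at most $(2\Delta+2)m$ possible residues. The number of distinct rows is at most
$$b^{K/2}\big((2\Delta+2)m\big)^K=q^K\Big(\frac{2\Delta+2}{2\Delta+3}\Big)^K<L.$$
Hence the columns are linearly dependent.

*Step 3: Real probabilities.* Choose $\zeta$ on the unit circle, different from every $z_j(h)$, and put
$$\theta_j(h)=\frac12+\eta\,\mathrm i\,\frac{z_j(h)+\zeta}{z_j(h)-\zeta}.$$
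These numbers are real. For small $\eta>0$, they lie in $(0,1)$ and satisfy Assumption 2(b).

The vector $(1-\theta_j,\theta_j)$ is a nonzero multiple of a fixed invertible linear image of $(1,z_j)$. The rank of the matrix is therefore unchanged, and $\Gamma$ is dependent. Lemma 2 completes the proof. ∎

## B Proof of lemmas

*Proof of Lemma 1.* Let $V_j$ be the span of the functions $h\mapsto\mathbb P_{j,h}(C)$, over measurable sets $C$. It contains the constants. Let $V_G$ be the span of the products $\prod_{j\in G}v_j$ with $v_j\in V_j$. Then $\mathrm{rk}_G(S)=\dim V_G|_S$.

We use induction on $|G|$. The claim is trivial if $A=\emptyset$ or if no move is available. Otherwise, let an optimal first move use a set $F$ of rows with trace $B$. Write
$$G'=G\setminus F,\qquad R=R(B),\qquad m=\min\{|F|,R-1\},\qquad \rho=\frac m{R-1}.$$
Then
$$\phi(G,A)=\rho\,\phi(G',A\setminus B)+(1-\rho)\,\phi(G',A).\tag{3}$$
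For $I\subseteq\Omega_B$, put $S_I=\{h\in S:h_B\in I\}$ and $r(I)=\mathrm{rk}_{G'}(S_I)$.

*Step 1: Split off $m$ values.* Fix the coordinates outside $A$ at their common values on $S$. For $j\in F$, the functions in $V_j$ then depend only on $h_B$. By Assumption 2(b), some function in $V_j$ vanishes at any one prescribed value of $h_B$ and equals 1 at any other prescribed value.

Let $|I|=m$. Multiplying such functions from different rows gives the following elements of $V_F$.

- For each $a\in I$, a function $u_a$ that equals 1 at $a$ and vanishes on $I\setminus\{a\}$.
- For each $a\notin I$, a function that equals 1 at $a$ and vanishes on $I$. A generic linear combination $u$ of these vanishes exactly on $I$.

Consider the restriction map from $V_G|_S$ to functions on $S_I$. Its image contains the spaces $u_aV_{G'}|_{S_I}$ for $a\in I$, which have disjoint supports and dimensions $r(\{a\})$. Its kernel contains $uV_{G'}|_S$, which has dimension $r(\Omega_B\setminus I)$. Hence
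$$\mathrm{rk}_G(S)\ge\sum_{a\in I}r(\{a\})+r(\Omega_B\setminus I).\tag{4}$$

*Step 2: Average.* Let $\bar r(i)$ be the average of $r$ over sets of size $i$. The function $r$ is submodular, so $\bar r$ is concave. Since $R-m=\rho\cdot1+(1-\rho)R$, averaging (4) gives
$$\mathrm{rk}_G(S)\ge m\,\bar r(1)+\bar r(R-m)\ge(m+\rho)\,\bar r(1)+(1-\rho)\,\bar r(R).$$
As $m+\rho=\rho R$, this says that
$$\mathrm{rk}_G(S)\ge\rho\sum_{a\in\Omega_B}\mathrm{rk}_{G'}(S_{\{a\}})+(1-\rho)\,\mathrm{rk}_{G'}(S).\tag{5}$$

*Step 3: Induct.* Put $\phi'=\phi(G',A\setminus B)$. The elements of each $S_{\{a\}}$ agree outside $A\setminus B$. So every nonempty $S_{\{a\}}$ has rank at least $1-\phi'+\phi'|S_{\{a\}}|$, and the sum in (5) is at least $1+\phi'(|S|-1)$. The last rank in (5) is at least $1+\phi(G',A)(|S|-1)$. Combining these bounds with (3) proves the lemma. ∎

*Proof of Lemma 2.* Take a nonzero real $\mu$ with $\sum_h\mu_h\bigotimes_j\mathbb P_{j,h}=0$. Its entries sum to zero. After scaling, its positive and negative parts $\mu^+,\mu^-$ are probability vectors.

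For $\delta\in(0,1)$ and any positive probability vector $u$, the latent distributions
$$p^\pm=(1-\delta)\mu^\pm+\delta u$$
give the same law of $X$. Their total variation distance is $1-\delta$. The response probabilities determine $h$, so no relabeling carries one model to the other.

For faithfulness, let $\Lambda$ be a complete DAG. Suppose that two nodes $Y,Y'$ are d-connected given a set $C$. Each of them is then either latent or has a latent parent outside $C$. Choose corresponding latent variables $H_k,H_l\notin C$, possibly equal.

Consider a latent distribution supported on two configurations that differ exactly on $\{k,l\}$. Given any possible value of $C$, both configurations have positive probability. The conditional law of $(Y,Y')$ is then a mixture of two product laws that differ in both factors, so $Y$ and $Y'$ are dependent.

Conditional independence is a polynomial condition on $p$. It follows that faithfulness holds outside a proper algebraic subset of the simplex. A generic choice of $u$ therefore makes both models faithful. ∎

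*Proof of Lemma 3.* Put $x_t=\cos\big(2\pi(t+\tfrac14)/N\big)$. For a divisor $n$ of $N$, the Chebyshev polynomial of degree $N/n$ satisfies
$$T_{N/n}(x_t)=\cos\big(2\pi(t+\tfrac14)/n\big).$$
Since $s+t+\tfrac12$ is never an integer, the values at $x_s$ and $x_t$ coincide exactly when $s\equiv t\pmod n$.

For $n_j>1$, define the success probability of $X_j$ at $c_t$ to be $\tfrac12+\tfrac14T_{N/n_j}(x_t)$. For $n_j=1$, define it to be $\tfrac12$. These values are consistent with Assumption 2(b). Give all remaining parent configurations new, distinct values in $(0,1)$.

The probability of each response pattern given $H=c_t$ is now a polynomial in $x_t$ of degree at most $\sum_{n_j>1}N/n_j\le N-2$. The $N$ conditional laws therefore span a space of dimension at most $N-1$, so $\Gamma$ is dependent. ∎
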